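# Lyapunov Exponents Determine the Minima that SGD Can Reach, without Irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized model has a continuum of minima that fit its training data, and the optimizer decides which of them can be reached. For stochastic gradient descent (SGD) with a constant step size $\eta$, this decision is usually attributed to the sign of a Lyapunov exponent. The existing proof for the nonlinear dynamics covers scalar least squares with batch size one, and it needs the minimum to satisfy an irreducibility condition. In this paper, we remove these restrictions. At a Morse–Bott interpolating minimum where no batch Hessian has eigenvalue $1/\eta$ or $2/\eta$, a negative exponent implies attraction and a positive exponent implies almost-sure escape. The result holds for all batch sizes and smooth losses, and it extends to momentum and random reshuffling. The proof constructs $k$-inductive barrier certificates for pairs of trajectories, using seminorms in which a reducible matrix product expands uniformly. We also show that some restriction on the step size is unavoidable: SGD can converge with positive probability to an isolated nondegenerate minimum whose exponent is positive.

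## 1 Introduction

Modern neural networks are routinely trained until they interpolate their data. Interpolating solutions can generalize very differently, so it matters which of them an optimizer can return. For gradient descent, linearization gives the answer: a minimum with a Hessian eigenvalue above $2/\eta$ is avoided from almost every initialization [1, 16]. For SGD, linearization gives a product of random matrices. The stability of this product has been studied through its moments [18, 24] and through its Lyapunov exponent $\lambda$ [26].

Transferring these linear criteria to the actual algorithm is difficult. The limit of a run depends on the batches that were drawn, so a statement that holds almost surely at each fixed minimum need not hold at the limit. Chemnitz and Engel [7] overcame this for scalar least squares with batch size one. They proved that the sign of $\lambda$ decides stability at *regular* minima (see also [8, Theorem 3.14]). Regularity imposes two conditions on the gradients $g_i$ of the model outputs:

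1. No $|g_i|^2$ equals $1/\eta$ or $2/\eta$.
2. The $g_i$ cannot be split into two mutually orthogonal groups.

To our knowledge, this is the strongest existing result. Its first condition excludes finitely many step sizes at a given minimum. Its second condition, irreducibility, can exclude every minimum at every step size. This happens, for example, when one trains the first-layer weights of a network on two orthogonal groups of inputs.

Irreducibility is essential to the existing argument. Without it, an unstable minimum may have stable directions along which some trajectories do converge. These directions can appear and disappear as one moves along the set of minima. One must therefore show that the converging trajectories are rare, although they exist.

We do so by following two nearby trajectories that share their batches. One barrier certificate shows that a trajectory that stays near the minimum slows down quickly. A second shows that two such trajectories are unlikely to stay together. The Lebesgue density theorem then implies that almost no trajectory stays.

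**Contributions.** Our results are as follows.

1. We prove that the sign of $\lambda$ decides stability without irreducibility, for all batch sizes and smooth losses (Theorem 1).
2. We prove that, almost surely, no run converges faster than every polynomial to an unstable fixed point with invertible Jacobians. This needs no assumption on the geometry of the minima (Theorem 5).
3. We extend the criterion to general finite families of update maps, including momentum and random reshuffling (Theorem 6 and Corollary 1).
4. We show that the criterion is false if no step size is excluded (Theorem 7).

The Appendix contains all proofs.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes constants that may change between occurrences.

### 2.1 Stochastic Optimizers

An optimizer consists of Borel maps $f_1,\dots,f_m:\mathbb R^D\to\mathbb R^D$ and probabilities $p_1,\dots,p_m>0$. For SGD, the index $i$ ranges over the possible batches and $f_i=\mathrm{id}-\eta\nabla\ell_i$, where $\ell_i$ is the batch loss.

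**Trajectories.** A run is the sequence $X_n=f_{\xi_n}(X_{n-1})$. The indices $\xi_n$ are i.i.d. with law $(p_i)$ and independent of $X_0$. We put
$$r(x)=\max_i|f_i(x)-x|,\qquad M=\{x:r(x)=0\}.$$
For SGD, $M$ contains the interpolating minima, that is, the points that minimize every $\ell_i$. A point of $M$ is *smooth* if all $f_i$ are $C^{1,\alpha}$ near it for some $\alpha\in(0,1]$. Near such a point we write $A(x)=(Df_1(x),\dots,Df_m(x))$.

**Assumption.** As in [7], we assume throughout that the maps are *nonsingular*: preimages of Lebesgue null sets are null. If $X_0$ has a density, then so does every $X_n$. A $C^1$ map is nonsingular when its Jacobian is invertible almost everywhere. For a real-analytic map, invertibility at one point suffices.

### 2.2 Matrix Tuples and Lyapunov Exponents

Let $A=(A_1,\dots,A_m)$ be a tuple of real square matrices. It is *invertible* if every $A_i$ is invertible. For a word $w=(i_1,\dots,i_k)$, put $A_w=A_{i_k}\cdots A_{i_1}$, and define $f_w$ likewise. The random product and its Lyapunov exponent are
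$$A^{(k)}=A_{\xi_k}\cdots A_{\xi_1},\qquad \lambda(A)=\lim_{k\to\infty}\tfrac1k\mathbb E\log\|A^{(k)}\|\in[-\infty,\infty).$$

A subspace is *invariant* if every $A_i$ preserves it. The *factors* of $A$ are the irreducible diagonal blocks of a simultaneous block triangular form. They are unique up to order and isomorphism. We call $A$ *rigid* if it has a factor on which every product $A_w$ has spectral radius exactly one.

## 3 Stability Problem and Our Framework

### 3.1 Problem Statement

Fix a smooth point $x^*\in M$ and let
$$Z=\bigcap_i\ker(A_i(x^*)-I).$$
For SGD, this is the common kernel of the batch Hessians. The *normal tuple* $B$ is the tuple induced by $A(x^*)$ on $\mathbb R^D/Z$. The exponent of $x^*$ is $\lambda(x^*)=\lambda(B)$.

**Definition 1 (Morse–Bott Point).** A smooth point $x^*$ is *Morse–Bott* if $M$ is a $C^1$ manifold near $x^*$ and its tangent space at $x^*$ is $Z$.

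This is the usual picture of overparameterized learning. It holds if the gradients of the training outputs are linearly independent and each label is a nondegenerate minimum of its loss. In particular, it holds in the setting of [7].

**Definition 2 (Attraction).** The point $x^*$ is *attracting* if, for every neighborhood $U$, the probability that the run from $x$ stays in $U$ and converges tends to one as $x\to x^*$.

**Definition 3 (Almost-Sure Escape).** The point $x^*$ is *repelling* if it has a neighborhood $U$ such that, whenever $X_0$ has a density,
$$\mathbb P[X_n\in U\text{ for all large }n]=0.$$

If $X_0$ has a positive density, attracting points belong to the support of the law of $\lim X_n$, and repelling points do not.

**Stability Problem.** Does the sign of $\lambda(x^*)$ distinguish these two cases when the normal tuple may be reducible?

### 3.2 Main Result and Overview

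**Theorem 1 (Stability Criterion for SGD).** *Let $x^*$ be a Morse–Bott point for SGD. Suppose that neither $1/\eta$ nor $2/\eta$ is an eigenvalue of any $\nabla^2\ell_i(x^*)$. Then $x^*$ is attracting if $\lambda(x^*)<0$ and repelling if $\lambda(x^*)>0$.*

*Moreover, if $X_0$ has a density, then almost surely the run does not converge to any such point with a positive exponent.*

Attraction follows from a standard argument (Theorem 2). Escape takes three steps.

**Step 1: Summability.** On runs that stay close enough to $x^*$, a prescribed small power of $r(X_n)$ is summable (Theorem 3). The value $2/\eta$ is excluded for this step.

**Step 2: Uniform expansion.** Every tuple near $A(x^*)$ has a seminorm that it expands on average, with uniform constants (Theorem 4). The value $1/\eta$ is excluded for this step.

**Step 3: Separation.** These seminorms give certificates for pairs of runs, which show that the summability in Step 1 has probability zero (Theorem 5).

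## 4 Certificates for a Single Trajectory

### 4.1 Attraction

**Theorem 2 (Negative Exponent).** *Every Morse–Bott point with $\lambda(x^*)<0$ is attracting.*

*Intuition.* A small power of the distance to $M$ contracts in expectation every $k$ steps. This bounds the length of the trajectory. The statement is the general form of the stability half of [7].

### 4.2 Summability

**Theorem 3 (Summable Displacements).** *Let $x^*$ be a Morse–Bott point whose normal tuple is not rigid. For every $\beta>0$ there is a neighborhood $U$ of $x^*$ such that, almost surely,*
$$X_n\in U\text{ for all large }n\quad\Longrightarrow\quad\sum_n r(X_n)^\beta<\infty .$$

*Intuition.* For suitable small $s>0$, we find a continuous function $V$, homogeneous of degree $s$, with
$$\mathbb E\,V(B_{\xi_1}v)-V(v)\ge |v|^s\qquad\text{for all }v. \tag{1}$$
The function may take both signs, so it accommodates stable and unstable directions together. It also accommodates directions with exponent zero, provided that their growth fluctuates. Along the nonlinear dynamics it gives a bounded submartingale, whose total drift must be finite.

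## 5 $k$-Inductive Certificates for Pairs of Trajectories

### 5.1 Expanding Seminorms

**Theorem 4 (Uniform Expansion near an Invertible Tuple).** *Let $A^*$ be an invertible tuple. There are a constant $C$ and seminorms $N_A$, defined for all tuples $A$ near $A^*$, with the following properties.*

*(a) For each $A$ there is a unit vector $e_A$ such that $|\langle e_A,v\rangle|\le N_A(v)\le C|v|$. Moreover,*
$$|N_A(v)-N_{A'}(v)|\le C\|A-A'\|\,|v|.$$

*(b) For all $i$, $\;C^{-1}N_A(v)\le N_A(A_iv)\le CN_A(v)$.*

*(c) The subspace $L=\ker N_{A^*}$ is invariant under $A^*$, and $\lambda(A^*|_L)<\lambda(A^*)$.*

*(d) For every $a<\lambda(A^*)$ there are $k\ge1$ and a neighborhood of $A^*$ on which*
$$\mathbb E\log\frac{N_A(A^{(k)}v)}{N_A(v)}\ge ka\qquad\text{whenever }N_A(v)>0. \tag{2}$$

*Intuition.* A perturbation may couple a slow direction to a fast one with arbitrarily small strength. In the Euclidean norm, the resulting growth can take arbitrarily long to appear. We instead measure a vector by how much of it can be transferred to the fast directions. This magnifies weak couplings to order one and discards directions that are never transferred.

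### 5.2 Exclusion of Fast Convergence

**Theorem 5 (Positive Exponent).** *Let $X_0$ have a density. Let $x^*\in M$ be smooth, with $A(x^*)$ invertible and $\lambda(x^*)>0$. There are $\beta>0$ and a neighborhood $U$ of $x^*$ such that*
$$\mathbb P\Big[X_n\in U\text{ for all large }n,\ \ \sum_n r(X_n)^\beta<\infty\Big]=0. \tag{3}$$
*In particular, almost surely the run does not converge faster than every power of $1/n$ to any such point.*

*Intuition.* The difference of two runs expands in the seminorm as long as its seminorm dominates the linearization error. We regard the pairs for which this domination fails as an unsafe set. A $k$-inductive certificate bounds the probability of reaching that set in terms of $\sum_n r(X_n)^\beta$ along both runs. Theorem 5 does not need the Morse–Bott condition, so it also applies to degenerate minima and to saddles that are stationary for every batch.

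## 6 Extensions and Limits of the Criterion

### 6.1 Other Optimizers

**Theorem 6 (General Stability Criterion).** *Let $x^*$ be a Morse–Bott point of any optimizer. Suppose that $A(x^*)$ is invertible and that the normal tuple is not rigid. Then $x^*$ is attracting if $\lambda(x^*)<0$ and repelling if $\lambda(x^*)>0$.*

Random reshuffling is an optimizer in our sense, with one map for each ordering of an epoch. Heavy-ball momentum is another, with
$$f_i(x,x^-)=\big(x-\eta\nabla\ell_i(x)+\mu(x-x^-),\ x\big),\qquad 0<\mu<1.$$

**Corollary 1.** *Fix an interpolating minimum that is Morse–Bott for SGD. For all but finitely many $\eta$, the hypotheses of Theorem 6 hold there for random reshuffling and for heavy-ball momentum with fixed $\mu$.*

Each method has its own exponent. For momentum, the density in Definition 3 is a density of the pair $(x,x^-)$.

### 6.2 Counterexamples

**Theorem 7 (Failure at Exceptional Step Sizes).** *Each of the following occurs for SGD on $\mathbb R^3$ with $\eta=1$, three equally likely $C^\infty$ losses, and nonsingular update maps.*

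*(a) A Morse–Bott interpolating minimum has $\lambda>0$ and is not repelling, although $2/\eta$ is not an eigenvalue of any batch Hessian there.*

*(b) The training loss has a unique global minimum, which is interpolating and nondegenerate and has $\lambda>0$. From a nonempty open set of initial points, SGD converges to it with probability at least $1/2$.*

*Intuition.* When $1/\eta$ is an eigenvalue, a product of Jacobians can vanish at points arbitrarily close to an unstable minimum. In (a), these points are attracting minima. In (b), a slowly converging coordinate carries the run through them one after another.

## 7 Related Work

**Stability of SGD.** Wu, Ma and E [24] proposed dynamical stability as a mechanism for selecting minima, and Mulayoff and Michaeli [18] determined the exact mean-square threshold. Ziyin *et al.* [26] use Lyapunov exponents for the linearized dynamics. The closest work is that of Chemnitz and Engel [7], whose escape proof uses a Lyapunov function that blows up on $M$. Such a function cannot exist when a stable invariant manifold is present. Theorem 1 contains their SGD criterion.

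**Avoidance of Unstable Points.** Deterministic results rest on center-stable manifolds [1, 16]. Pemantle's theorem [19] needs noise that does not vanish at the unstable point, whereas SGD noise vanishes on $M$. Random stable manifold theorems [23] describe exponentially converging orbits at a given fixed point, outside a null set of noise sequences that depends on the point. In parameterized matrix products, a typical noise sequence can have a dense set of exceptional parameters [12].

**Random Matrix Products.** We use the theory of Furstenberg and Kifer [11] and Hennion [14]. Theorem 4 implies continuity of the exponent for invertible tuples with fixed positive weights. This is a special case of theorems of Bocker-Neto and Viana [6] and Avila, Eskin and Viana [3]. Our application needs the uniform inequality (2), which we prove directly. The change of norm is related to the rescaling of weakly coupled $2\times2$ products by Derrida and Hilhorst [9], and to Ribet's choice of a lattice with nonsplit reduction [22]. Homogeneous eigenfunctions and eigenmeasures are standard tools [13], and semigroups of constant spectral radius are studied in [21].

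**Barrier Certificates.** Supermartingale certificates for safety are developed in [20]. Variants that impose the drift condition only every $k$ steps appear in [2, 25]. Negative powers of a distance serve as drift functions in [4, 10], and the use of a sign-changing function to prove instability goes back to Lyapunov and Chetaev [17].

## 8 Conclusion and Future Work

We have shown that a nonzero Lyapunov exponent determines whether SGD is attracted to or escapes from a Morse–Bott interpolating minimum. No irreducibility is needed, and only finitely many explicit step sizes are excluded at each minimum. Theorem 7 shows that the value $1/\eta$ must be excluded.

We do not determine whether $2/\eta$ must also be excluded when the Jacobians are invertible. At degenerate minima we rule out only fast convergence. These two cases, and the case $\lambda=0$, remain for future work.

# Appendix

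## A Facts on Matrix Tuples

**Fact 1 ([11, 14]).** The exponent of an invertible tuple $A$ is the largest exponent of its factors. For each $v\ne0$, the quantity $k^{-1}\log|A^{(k)}v|$ converges almost surely to the exponent of $A$ on the smallest invariant subspace containing $v$.

**Fact 2.** Let $A$ be invertible and have exponent $\lambda$ on every nonzero invariant subspace. For each $a<\lambda$ there is $k$ such that $\mathbb E\log|A^{(k)}v|>ka$ for all unit vectors $v$.

This is a standard consequence of Fact 1. Suppose that $v_k$ violates the inequality for each $k$. Average the laws of $A^{(j)}v_k/|A^{(j)}v_k|$ over $0\le j<k$ and take a weak limit $\nu$. Then $\nu$ is stationary, and $\int\mathbb E\log|A^{(1)}v|\,d\nu\le a$. By stationarity, this integral equals $n^{-1}\int\mathbb E\log|A^{(n)}v|\,d\nu$ for every $n$. The latter tends to $\lambda$ by Fact 1 and bounded convergence, a contradiction.

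**Fact 3 ([15, Chapter XVII, §3]).** Given finitely many pairwise nonisomorphic irreducible tuples and any subset of them, there is a real noncommutative polynomial that evaluates to the identity on that subset and to zero on the others.

## B Supplementary Materials for Section 4

### B.1 Normal Coordinates

Identify $\mathbb R^D/Z$ with $Z^\perp$. Near a Morse–Bott point, $M$ is a graph $\{x^*+z+g(z):z\in Z\}$, where $g$ is $C^1$, takes values in $Z^\perp$, and satisfies $g(0)=0$ and $Dg(0)=0$. Define
$$\pi(x^*+z+v)=v-g(z)\qquad(z\in Z,\ v\in Z^\perp).$$
Then $x-\pi(x)\in M$, and $\pi\circ f_w$ vanishes on $M$. For each fixed word $w$, the mean value theorem gives, as $x\to x^*$,
$$\pi(f_w(x))=B_w\pi(x)+o(|\pi(x)|),\qquad r(x)\le C|\pi(x)|. \tag{4}$$

### B.2 Proof of Theorem 2

Choose $k$ with $\mathbb E\log\|B^{(k)}\|<0$. For small $s\in(0,1]$ we then have $\mathbb E\|B^{(k)}\|^s<1$. By (4), there are $\rho<1$ and an arbitrarily small ball $U$ about $x^*$, of radius $\delta$, such that
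$$\mathbb E\,|\pi(X_k)|^s\le\rho|\pi(x)|^s\qquad\text{when }X_0=x\in U.$$

Let $T$ be the first $j$ with $X_{jk}\notin U$, and let $S$ be the length of the trajectory up to time $kT$. By (4), $S\le C\sum_{j<T}|\pi(X_{jk})|$. Since $s\le1$,
$$\mathbb E S^s\le C|\pi(x)|^s/(1-\rho).$$
Thus $\mathbb P[S<\delta/2]\to1$ as $x\to x^*$. If $S<\delta/2$ and $|x-x^*|<\delta/2$, then $T=\infty$, and the run stays in $U$ and converges. ∎

### B.3 Proof of Theorem 3

**Lemma 1.** *If $B$ is not rigid, then for all but finitely many $s\in(0,1]$ there is a continuous $V$, positively homogeneous of degree $s$, that satisfies (1).*

*Proof.* Write $PV(v)=\sum_ip_iV(B_iv)$. Call a factor $F$ *$s$-critical* if $\mathbb E\|B^{(k)}|_F\|^s$ is bounded above and below by positive constants, uniformly in $k$.

*If no certificate exists, some factor is $s$-critical.* Identify continuous $s$-homogeneous functions with continuous functions on the unit sphere. The linear space $\{PV-V\}$ then misses the open cone of strictly positive functions. By the Hahn–Banach theorem, there is a probability measure $\nu$ on the sphere with $\int PV\,d\nu=\int V\,d\nu$ for all $V$.

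Let $W$ be the span of the support of $\nu$. Taking $V=\operatorname{dist}(\cdot,W)^s$ shows that $W$ is invariant. Iterating with $V=|\cdot|^s$ gives
$$\int\mathbb E|B^{(k)}v|^s\,d\nu=1\qquad\text{for all }k.$$
For linear maps $G$ on $W$, the quantity $\int|Gv|^sd\nu$ is comparable to $\|G\|^s$, by continuity, homogeneity and positivity. Hence $\mathbb E\|B^{(k)}|_W\|^s$ is bounded above and below. The upper bound passes to the factors of $W$.

Suppose that the lower bound fails on each of these factors. By submultiplicativity, their moments decay exponentially. In a triangular product with two diagonal blocks, the off-diagonal block is a sum of $k$ products of independent pieces. Since $s\le1$, its moment also decays exponentially. Induction on the number of blocks contradicts the lower bound on $W$.

*A factor that is critical for two values $s<t$ makes $B$ rigid.* Restrict $B$ to that factor $F$. The functions
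$$h_n(v)=\frac1n\sum_{k<n}\mathbb E|B^{(k)}v|^s$$
are uniformly $s$-Hölder, so a subsequence converges locally uniformly. The limit $h$ is even, subadditive and $s$-homogeneous, and it satisfies $Ph=h$. It is not identically zero, because $\|G\|^s\le\sum_j|Ge_j|^s$ for an orthonormal basis $(e_j)$. Its zero set is therefore a proper invariant subspace, and hence is $\{0\}$. Thus $h$ is comparable to $|\cdot|^s$.

Fix $v\ne0$. The martingale $Y_k=h(B^{(k)}v)$ is bounded in $L^{t/s}$. It converges almost surely and in $L^1$, so its limit is positive with positive probability. For a word $w$ of probability $p_w$,
$$\mathbb E\big|h(B_wB^{(k)}v)-Y_k\big|\le p_w^{-1}\,\mathbb E|Y_{k+|w|}-Y_k|\longrightarrow0.$$
Along a diagonal subsequence, this convergence holds almost surely for all words. Choose such an outcome with $0<\lim Y_k<\infty$, and let $u$ be a limit point of $B^{(k)}v$ along the subsequence. Then $h(B_wu)=h(u)>0$ for every $w$.

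The vectors $B_wu$ span $F$, and their norms are bounded above and below. It follows that $\|B_w|_F\|$ is bounded above and below over all words. Applying this to the powers of a word shows that its spectral radius on $F$ is one.

Since there are finitely many factors, the lemma follows. ∎

To prove Theorem 3, choose $s\le\beta$ for which Lemma 1 applies. By (4), homogeneity and uniform continuity on compact sets, there is a small ball $U$ about $x^*$ on which
$$\sum_ip_iV(\pi(f_i(x)))-V(\pi(x))\ge\tfrac12|\pi(x)|^s.$$
The function $V\circ\pi$ is bounded on $U$ and on its one-step images. For a run started in $U$ with exit time $T$, optional stopping gives $\mathbb E\sum_{n<T}|\pi(X_n)|^s\le C$. By (4), $\sum_nr(X_n)^s<\infty$ almost surely on $\{T=\infty\}$, and the same follows with $\beta$ in place of $s$. Applying this from each starting time proves the theorem. ∎

## C Supplementary Materials for Section 5

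### C.1 Proof of Theorem 4

**Construction.** Put $\lambda=\lambda(A^*)$. Call a factor of $A^*$ *fast* if its exponent is $\lambda$, and *slow* otherwise. A fast factor exists by Fact 1. By Fact 3, some polynomial $q$ is the identity on the fast factors and zero on the slow ones. The spectrum of $q(A^*)$ thus lies in $\{0,1\}$ and contains $1$.

Whenever the spectrum of $q(A)$ avoids the circle $|z-1|=1/2$, define the real projection
$$\Pi(A)=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}(z-q(A))^{-1}dz .$$
It depends smoothly on $A$, and it is compatible with passing to invariant subspaces and quotients. On a small closed ball about $A^*$, it is defined and nonzero, and $\|A_i^{\pm1}\|\le K$ for some $K\ge1$. Put $R=8mK$ and
$$N_A(v)^2=\sum_wR^{-2|w|}\,|\Pi(A)A_wv|^2. \tag{5}$$
In this proof, $w$ ranges over all finite words in the $2m$ letters $A_i^{\pm1}$, including the empty word.

**Properties (a)–(c).** We have $\|A_w\|\le K^{|w|}$ and $\|A_w-A'_w\|\le|w|K^{|w|+1}\|A-A'\|$, where $\|A-A'\|=\max_i\|A_i-A_i'\|$. These bounds give convergence of (5), the upper bound in (a), and the Lipschitz estimate. The empty word gives
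$$N_A(v)\ge|\Pi(A)v|. \tag{6}$$
A nonzero projection has norm at least one, so its top right singular vector serves as $e_A$.

Shifting the words in (5) gives $N_A(A_i^{\pm1}v)\le RN_A(v)$. This proves (b) and shows that $\ker N_A$ is invariant. By (6), $\Pi(A^*)$ vanishes on $L$, so $L$ has no fast factor. Fact 1 gives (c), where the zero space has exponent $-\infty$.

**Property (d).** By conditioning, (2) passes from $k$ to every multiple of $k$. Suppose that (d) fails for some $a<\lambda$. Then there are tuples $A^n\to A^*$ such that $A^n$ violates (2) with $k=n!$.

The seminorm $N_{A^n}$ is a Euclidean norm on $\mathbb R^D/\ker N_{A^n}$. Along a subsequence, these quotients have a common dimension $d\ge1$. Identify them isometrically with $\mathbb R^d$, and let $G^n$ be the induced tuples. Since $\|(G^n_i)^{\pm1}\|\le R$, a further subsequence converges to an invertible tuple $G$. We establish three properties of this limit.

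*Every factor of $G$ is isomorphic to a factor of $A^*$.* Otherwise, Fact 3 gives a polynomial $g$ such that $g(A^*)$ is nilpotent and $g(G)$ has eigenvalue one. The eigenvalues of $g(G^n)$ are eigenvalues of $g(A^n)$, so they tend to zero. This is a contradiction. In particular, the spectrum of $q(G)$ lies in $\{0,1\}$, and $\Pi(G^n)\to\Pi(G)$.

*For large $n$, $\|G^n_w\|\le C(2K)^{|w|}$ for all $w$.* By the first property, each factor of $G$ has a norm in which all letters have norm at most $K$. Rescaling the blocks of a triangular form makes the off-diagonal blocks arbitrarily small. We obtain a fixed norm on $\mathbb R^d$ in which every $G_i^{\pm1}$ has norm below $2K$. The same holds for $G^n$ when $n$ is large.

*Every nonzero invariant subspace of $G$ has a fast factor.* Since $\Pi$ is a projection, (6) gives $|\Pi(A^n)y|\le N_{A^n}(\Pi(A^n)y)$ for all $y$. Applying this to each term of (5) yields
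$$|u|^2\le\sum_wR^{-2|w|}|\Pi(G^n)G^n_wu|^2\qquad(u\in\mathbb R^d).$$
By the second property, the words of length $j$ contribute at most $C(8m)^{-j}|u|^2$. Dominated convergence therefore gives
$$|u|^2\le\sum_wR^{-2|w|}|\Pi(G)G_wu|^2. \tag{7}$$
If an invariant subspace has only slow factors, then $q(G)$ is nilpotent on it and $\Pi(G)$ vanishes on it. The subspace is also invariant under the inverses, so (7) forces it to be zero.

By Fact 1, $G$ has exponent $\lambda$ on every nonzero invariant subspace. Fact 2 gives $k$ with $\mathbb E\log|G^{(k)}u|>ka$ for all unit $u$. By compactness of the sphere, this also holds for $G^n$ when $n$ is large. Hence $A^n$ satisfies (2) for $k$, and so for its multiple $n!$. This contradicts the choice of $A^n$. ∎

### C.2 Proof of Theorem 5

Apply Theorem 4 to $A^*=A(x^*)$, whose exponent is at least $\lambda(x^*)>0$. For distinct points $x,y$ near $x^*$, define
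$$v=y-x,\qquad N=N_{A(x)}(v),\qquad u=|v|/N\in(0,\infty],\qquad\sigma=|v|+r(x).$$
Primes denote the same quantities after both points have taken $k$ steps with the same random indices.

**Lemma 2 ($k$-Inductive Certificates).** *There are an open ball $U$ about $x^*$, an integer $k$, and constants $s\in(0,1/2]$, $\gamma,\rho\in(0,1)$ and $C$ with the following property. Put $\Phi=(u\sigma^\gamma)^s$ and $\beta=\gamma s/(1+\gamma)$. For all distinct $x,y\in U$ with $\Phi<1$,*
$$\mathbb E\,(N')^{-s}\le\rho N^{-s}, \tag{8}$$
$$\mathbb E\,\Phi'\le\Phi+C\big(r(x)^\beta+r(y)^\beta\big). \tag{9}$$

*Proof.* Choose $a$ with $\max\{0,\lambda(A^*|_L)\}<a<\lambda(A^*)$. Apply Theorem 4(d) at a slightly larger rate, and replace $k$ by a large multiple. For $A$ near $A^*$ and $N_A(v)>0$, we obtain
$$\mathbb E\log\frac{N_A(A^{(k)}v)}{N_A(v)}\ge ka+3,\qquad \mathbb E\log\|(A^*)^{(k)}|_L\|\le ka. \tag{10}$$
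From now on $k$ is fixed. The constants below remain valid when $U$ shrinks, and we take $U$ small enough that $\sigma<1$.

*Linearization.* The function $r$ is Lipschitz near $x^*$. Within $k$ steps, the two runs therefore move by at most $Cr(x)$ and $Cr(y)$, and their distance stays below $C|v|$. Hence $\sigma'\le C_1\sigma$ for some $C_1\ge1$. For each word $w$ of length $k$, the $C^{1,\alpha}$ condition and Theorem 4(a) give
$$v'=A_w(x)v+O(\sigma^\alpha|v|),\qquad N'=N_{A(x)}(A_w(x)v)+O(\sigma^\alpha|v|). \tag{11}$$

*Drift.* Suppose that $u\le\sigma^{-\alpha/2}$. The errors in (11) are then $O(\sigma^{\alpha/2}N)$. For small $U$, Theorem 4(b), invertibility and (10) give a constant $C_2\ge1$ with
$$|\log(N'/N)|\le C_2,\qquad|\log(u'/u)|\le C_2,\qquad\mathbb E\log(N'/N)\ge ka+2. \tag{12}$$

If also $u\ge u_0$, then $N_{A^*}(v/|v|)\le1/u_0+C\|A(x)-A^*\|$. For large $u_0$ and small $U$, the vector $v/|v|$ is thus as close to $L$ as we wish. (This case is empty if $L=0$.) By (10) and (11), $\mathbb E\log(|v'|/|v|)\le ka+1$. Together with (12), this gives $\mathbb E\log(u'/u)\le-1$.

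Put $s=1/(2C_2^2)$ and $\rho=1-s/2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ now gives (8). It also gives $\mathbb E(u')^s\le\rho u^s$ when $u\ge u_0$. When $u<u_0$, the value $u'$ is bounded by (12). In both cases,
$$\mathbb E(u')^s\le\rho u^s+C.$$

Choose $\gamma\in(0,\alpha/2]$ with $\rho C_1^{\gamma s}\le1$. Then $\Phi<1$ implies $u\le\sigma^{-\alpha/2}$, and
$$\mathbb E\Phi'\le(C_1\sigma)^{\gamma s}(\rho u^s+C)\le\Phi+C\sigma^{\gamma s}. \tag{13}$$

*Bounding the last term.* By (12), some word has $N'\ge2N$. For every word we have $|v'-v|\le C(r(x)+r(y))$. For small $U$, Theorem 4(a) therefore gives
$$N'\le N+C(r(x)+r(y))+C\sigma^\alpha|v|\le\tfrac32N+C(r(x)+r(y)).$$
It follows that $N\le C(r(x)+r(y))$. Since $\Phi<1$ means $\sigma^\gamma|v|<N$,
$$\sigma^{1+\gamma}=\sigma^\gamma|v|+\sigma^\gamma r(x)\le N+r(x)\le C(r(x)+r(y)).$$
Raising this to the power $\beta$ and substituting in (13) proves (9). ∎

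**Two runs rarely both stay.** For $\tau\in(0,1)$, let $\mathcal G_\tau(x)$ be the event that the run from $x$ stays in $U$ forever and satisfies $\sum_{n\ge0}r(X_n)^\beta\le\tau$. We drive all starting points with the same indices. We claim that, for distinct $x,y\in U$,
$$\mathbb P[\mathcal G_\tau(x)\cap\mathcal G_\tau(y)]\le\Phi(x,y)+C\tau. \tag{14}$$

We may assume $\Phi(x,y)<1$. Let $(x_j,y_j)$ be the pair at time $jk$. Let $T$ be the first $j$ at which one of the following holds:

- one of the two points is outside $U$;
- $\sum_{l\le j}\big(r(x_l)^\beta+r(y_l)^\beta\big)>2\tau$;
- $\Phi(x_j,y_j)\ge1$.

By (8), $\mathbb E[N_j^{-s};T>j]\le\rho^jN_0^{-s}$. Since $N$ is bounded on $U\times U$, this shows that $T<\infty$ almost surely. By (9), optional stopping and Fatou's lemma, $\mathbb E\Phi_T\le\Phi_0+C\tau$. On $\mathcal G_\tau(x)\cap\mathcal G_\tau(y)$ only the third condition can occur, so $\Phi_T\ge1$ there. Markov's inequality proves (14).

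**From two runs to one.** Average (14) over $y$ in a ball of radius $\delta$ about $x$. The direction $e$ of $y-x$ is uniform on the sphere, and $u\le|\langle e_{A(x)},e\rangle|^{-1}$ by Theorem 4(a). Since $s<1$, the average of $\Phi$ is at most $C(\delta+r(x))^{\gamma s}$.

For each fixed index sequence, almost every starting point for which $\mathcal G_\tau$ holds is a density point of the set of such starting points. By Fubini's theorem and bounded convergence, the averaged left side of (14) tends to $\mathbb P[\mathcal G_\tau(x)]$ as $\delta\to0$, for almost every $x$. If this event is nonempty, then $r(x)^{\gamma s}\le r(x)^\beta\le\tau$. Consequently,
$$\mathbb P[\mathcal G_\tau(x)]\le C\tau\qquad\text{for almost every }x,$$
where $C$ does not depend on $\tau$.

Each $X_n$ has a density and is independent of the later indices. Hence
$$\mathbb P\Big[X_j\in U\text{ for all }j\ge n,\ \ \sum_{j\ge n}r(X_j)^\beta\le\tau\Big]\le C\tau.$$
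These events increase with $n$, and their union contains the event in (3). Letting $\tau\to0$ proves (3).

**The last assertion.** Countably many of the balls $U$ cover all points that satisfy the hypotheses. A run that converges to such a point eventually stays in one of these balls. If it converges faster than every power of $1/n$, then $\sum_nr(X_n)^\beta<\infty$ for every $\beta>0$, because $r$ is Lipschitz near the limit and vanishes there. By (3), these runs lie in a null set. ∎

## D Supplementary Materials for Sections 3 and 6

### D.1 Proofs of Theorem 6, Theorem 1 and Corollary 1

**Theorem 6.** Attraction is Theorem 2. If $\lambda(x^*)>0$, take $\beta$ from Theorem 5, and intersect the neighborhoods given by Theorems 3 and 5. By Theorem 3, a run that eventually stays in this intersection almost surely has $\sum_nr(X_n)^\beta<\infty$. By Theorem 5, this event is null. ∎

**Theorem 1.** The matrices $A_i=I-\eta\nabla^2\ell_i(x^*)$ are symmetric and have neither $0$ nor $-1$ as an eigenvalue. By symmetry, each factor of the normal tuple is realized on an invariant subspace $F\subseteq Z^\perp$.

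Suppose that every product has spectral radius one on $F$. Then each $A_i|_F$ has its spectrum in $(-1,1]$. For $v\in F$ we thus have $|A_iv|<|v|$ unless $A_iv=v$. Since $F\cap Z=0$, the product $A_m\cdots A_1$ strictly shortens every nonzero vector of $F$, which is a contradiction. So the normal tuple is not rigid, and Theorem 6 applies. The last assertion follows by covering the repelling points with countably many of their neighborhoods. ∎

**Corollary 1.** The matrix $H=\sum_i\nabla^2\ell_i(x^*)$ is positive definite on $Z^\perp$. Let $Q(\eta)$ be the product of the normal Jacobians for one pass through the batches $1,\dots,m$. Its entries are polynomials in $\eta$.

Without momentum, $Q(\eta)=I-\eta H+O(\eta^2)$ on $Z^\perp$.

With momentum, the common fixed set is $\{(x,x):x\in M\}$ and the common kernel is $\{(v,v):v\in Z\}$, so the Morse–Bott condition holds. The matrix $Q(0)$ has semisimple eigenvalues $\mu^m$ and $1$. The right and left eigenvectors for $1$ are $(v,v)$ and $(v,-\mu v)/(1-\mu)$, with $v\in Z^\perp$. By first-order perturbation theory [5, Chapter II], the eigenvalues near one are $1-\eta h/(1-\mu)+o(\eta)$, where $h$ ranges over the eigenvalues of $H|_{Z^\perp}$.

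In both cases, $Q(\eta)$ has spectral radius below one for small $\eta>0$. Hence $\det(I-Q(\eta)\otimes Q(\eta))$ is a nonzero polynomial. Outside its finitely many roots, the real matrix $Q(\eta)$ has no eigenvalue of modulus one, which excludes rigidity.

For reshuffling, the absence of the eigenvalue one also shows that the epoch Jacobians have common kernel $Z$. By (4), the epoch maps then have common fixed set $M$ near $x^*$, so the Morse–Bott condition holds for them too. Finally, the Jacobians are always invertible for momentum, and they are invertible for all but finitely many $\eta$ for reshuffling. ∎

### D.2 Proof of Theorem 7

Write points as $(t,z)\in\mathbb R\times\mathbb R^2$. Put $e_\theta=(\cos\theta,\sin\theta)$ and $n_\theta=(-\sin\theta,\cos\theta)$, and define
$$Q_1(\theta,z)=\tfrac12\langle n_\theta,z\rangle^2,\qquad Q_2(\theta,z)=\tfrac52z_1^2,\qquad Q_3(\theta,z)=\tfrac14z_1^2 .$$
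The gradient steps in $z$ have matrices
$$P_\theta=e_\theta e_\theta^{\mathsf T},\qquad D_2=\operatorname{diag}(-4,1),\qquad D_3=\operatorname{diag}(\tfrac12,1).$$
At $\theta=0$ this tuple is diagonal and has exponent $\frac13\log2>0$. At the angles $\theta_j=\arctan(2^{1-j/2})$, which tend to zero,
$$P_{\theta_j}D_2D_3^{\,j}P_{\theta_j}=\big(\sin^2\theta_j-2^{2-j}\cos^2\theta_j\big)P_{\theta_j}=0. \tag{15}$$

**Part (a).** Take $\ell_i(t,z)=Q_i(t,z)$. The maps $f_2$ and $f_3$ are linear and invertible. The map $f_1$ is analytic, and its Jacobian determinant equals $-\langle e_t,z\rangle^2$ where $\langle n_t,z\rangle=0$. All three maps are therefore nonsingular.

Near the origin, $M=\{z=0\}$ and consists of Morse–Bott points. The nonzero Hessian eigenvalues at the origin are $1$, $5$ and $1/2$, and the exponent there is positive. By (15), each point $(\theta_j,0)$ has exponent $-\infty$, so it is attracting by Theorem 2. These points accumulate at the origin, which is therefore not repelling.

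**Part (b): construction.** Choose a smooth function $\Theta$ on $(0,\infty)$ that equals $\theta_1$ on $(0,1]$ and $\theta_j$ on $[j,j+\frac12]$, using one fixed interpolation profile in the gaps. This function and all its derivatives decay exponentially. Hence $\theta(t)=\Theta(1/|t|)$ extends smoothly with $\theta(0)=0$. Put
$$\varphi(t)=t^2-\int_0^{|t|}e^{-3/y}dy,\qquad \ell_i(t,z)=\varphi(t)+Q_i(\theta(t),z)+\tfrac14|z|^4 .$$
Each loss is $C^\infty$ and nonnegative, and it vanishes only at the origin. There the average loss has Hessian $\operatorname{diag}(2,\frac{11}6,\frac13)$, and the exponent is $\frac13\log2$.

For fixed $t$, the Jacobian determinant of $f_i$ is a polynomial in $z$. Suppose first that $i=1$ and $(\theta'(t),\theta''(t))\ne0$. Then the quadratic form $\partial_t^2[Q_1(\theta(t),z)]$ is nonzero, and the term of degree six in the determinant is $-3|z|^4$ times this form. In all other cases, the determinant is $1-\varphi''(t)$ times a polynomial with leading term $3|z|^4$, and $\varphi''>1$. The determinant is thus nonzero almost everywhere, so the maps are nonsingular.

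**Part (b): convergence.** Near the origin, each step satisfies
$$|t'|=|t|-e^{-3/|t|}+O(|z|^2),\qquad|z'|\le5|z|. \tag{16}$$
Let $j$ be large and write $\zeta=\log(1/|z|)$. Suppose that at some stopping time
$$j\le1/|t|<j+\tfrac1{10},\qquad\zeta\ge30^j. \tag{17}$$

During the next $21^j$ steps, (16) gives $\zeta\ge30^j/2$. As long as $1/|t|<j+1$, each step therefore reduces $|t|$ by between $\frac12e^{-3/|t|}$ and $\frac32e^{-3/|t|}$. Since $20<e^3<21$, the run has $\theta(t)=\theta_j$ for at least $20^j$ steps. Within $21^j$ steps, $1/|t|$ enters $[j+1,j+1+\frac1{10})$.

The word in (15) has length $j+3$ and probability $3^{-j-3}$. Divide the first $20^j$ steps into four groups of disjoint blocks of this length. The conditional probability that some group contains no occurrence of the word is at most
$$4\exp\Big(-3^{-j-3}\Big\lfloor\frac{20^j}{4(j+3)}\Big\rfloor\Big)\le2^{-j}.$$

In each occurrence, the linear part of the update of $z$ vanishes by (15). The cubic terms leave a vector of norm at most $125^{j+3}|z|^3$, so $\zeta$ is tripled up to a loss of $O(j)$. After four occurrences, the value of $\zeta$ on reaching $1/|t|\ge j+1$ is at least
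$$81\big(30^j-21^j\log5-O(j)\big)\ge30^{j+1}.$$
Thus (17) passes from $j$ to $j+1$ with conditional probability at least $1-2^{-j}$.

Start in the interior of the set (17) for a large $j=J$. With probability at least $1-2^{1-J}\ge1/2$, the induction continues forever, and the run converges to the origin. ∎
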